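# A Dimension-Free Smoothed Analysis of Probabilistic Nearest Neighbor Searching with Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $S$ be a set of $n$ points in $\mathbb R^d$. A *nearest neighbor query* supplies a point $q$ and asks which point of $S$ is closest to it in Euclidean distance. Scanning $S$ takes $O(dn)$ time. Much faster search is possible with space exponential in $d$ [15]. The kd-tree needs only linear space, but on data of bounded density in a cube it degenerates to a scan once $d$ is a large multiple of $\log n$ [4].

Maneewongvatana and Mount [14] studied a probabilistic version of the problem. Queries come from a known distribution, training queries are available during preprocessing, and the search may miss the true nearest neighbor with a prescribed probability $p_f$. Their analysis of the *overlapped split tree* assumes a small *pseudo-dimension*, meaning that a few principal components carry nearly all the variance.

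Later guarantees also rest on a structural promise. Dasgupta and Sinha [8] use conditions such as bounded doubling dimension. Abdullah, Andoni, Kannan and Krauthgamer [1], whose model is the closest to ours, add Gaussian noise to adversarial points. Those points must lie in a low-dimensional subspace, with a gap between the nearest point and the others. Khanna, Padaki and Waingarten [13] learn a structure with $o(dn)$ query time when a perfect halfspace tree exists and the marginals are Gaussian-like. Hashing bounds [2] give a polynomial saving when the nearest neighbor is closer than most points by a constant factor, which fails when distances concentrate [6].

We show that no promise about intrinsic dimension or distance gaps is needed if the queries are Gaussian and the data carry noise on the scale of the queries. The setting is that of smoothed analysis [19]. Queries have an arbitrary covariance matrix $\Sigma$. An adversary chooses $n$ *centers* anywhere in space, and each center is displaced by independent Gaussian noise of covariance $\sigma^2\Sigma$, for a constant $\sigma>0$. The displaced points form $S$. The algorithm never sees the centers. For every $\varepsilon>0$ and all large $n$, we prove the following.

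- In every dimension, the exact nearest neighbor in $S$ can be found with probability $1-p_f$ using $O(dn+n^{1+\varepsilon})$ space and expected query time
$$O\big(d\,n^{2/(2+\sigma^2)+\varepsilon}\big)$$
(Theorem 1).
- If the effective rank of $\Sigma$ exceeds a large multiple of $\log n$, it suffices to store the answers to $n^{2/(2+\sigma^2)+\varepsilon}$ training queries and discard the rest of $S$. Here the queries need only satisfy a logarithmic Sobolev inequality (Theorem 2).
- For large $d$ the exponent cannot be improved by any algorithm that examines the query through distances and inner products, whatever space it uses (Theorem 3).

To our knowledge this is the first smoothed bound for exact search whose exponent is below one independently of both ambient and intrinsic dimension. The bounds are asymptotic, and we make no claim about practical values of $n$.

Two effects produce the saving. Along the leading principal components, a query is correlated with its nearest neighbor, and overlapping covers exploit this. Along the others, the noise turns a few points into *hubs*, which attract nearly all queries. Hubs have long been studied for i.i.d. data [16, 18] and can be found by sampling [10]. Our covers adapt the filter trees of [2, 5] and the information-theoretic view of bucketing in [11]. The main new step is to show that no placement of the centers defeats both effects.

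## 2 Overlapped Cover Forest

Put $L=\ln n$ and $\theta=\sigma^2/2$, so that the target exponent is $1/(1+\theta)$. Fix a small $\varepsilon>0$ and let $\eta=\varepsilon^5$. Constants in $O(\cdot)$ depend only on $\sigma$. The notations $O_\varepsilon(\cdot)$ and $o(\cdot)$ may also depend on $\varepsilon$, but never on $d$, $\Sigma$ or the centers. We write $A\lesssim B$ for $A\le B+O(\varepsilon L)$, and assume that $n$ is large. We prove our bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices by rescaling.

We use the principal axes of $\Sigma$, centered and scaled so that the query distribution is the standard Gaussian $\gamma$. Up to a constant factor, the original distance becomes
$$\|z\|_\lambda^2=\sum_j\lambda_jz_j^2,\qquad \lambda_1\ge\dots\ge\lambda_d>0,\qquad \sum_j\lambda_j^2=1 .$$
We write $|z|$ for the unweighted norm and $\circ$ for the coordinatewise product.

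### 2.1 A Single Tree

A *shape* divides the first $k\le 8L/\varepsilon^2$ coordinates into blocks $b$ of sizes $d_b$, and gives each block two numbers $c_b\in(0,1)$ and $v_b>0$. Define
$$G=-\tfrac12\sum_b d_b\ln(1-c_b^2),\qquad T=\tfrac12\sum_b d_b\ln(1+c_b^2v_b),\qquad M=\tfrac12\sum_b d_b\ln\frac{(1+v_b)^2}{4v_b}.$$
A vector $y\in\mathbb R^k$ *matches* $q$ if $q_b=c_by_b+\sqrt{1-c_b^2}\,\zeta_b$ in each block, where
$$\sum_b\Big(\big||y_b|^2-d_b\big|+\big||\zeta_b|^2-d_b\big|+|\langle y_b,\zeta_b\rangle|\Big)\le\varepsilon^2L .$$

**Lemma 1.** *For every shape and every $y$, the queries matched by $y$ have measure at most $e^{-G+\varepsilon^2L}$. If $G+M\le 2L$, there is a random tree of depth $\lceil1/\varepsilon\rceil$ and degree $n^{O(\varepsilon)}$, with $n^{O(1)}$ leaves, that is described by $n^{O(\varepsilon)}$ numbers. Each node has a cover, which is a set of queries contained in its parent's cover, and each $y$ has a set $\Lambda(y)$ of leaves, such that:*

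*(a) a fixed $q$ lies in at most $e^Tn^{O(\varepsilon)}$ covers in expectation;*

*(b) $E|\Lambda(y)|\le e^Mn^{O(\varepsilon)}$;*

*(c) every leaf cover has measure at most $e^{T-G-M+2\varepsilon^2L}$;*

*(d) if $y$ matches $q$, then with probability $1-o(1)$ the cover of some leaf in $\Lambda(y)$ contains $q$.*

*Proof.* For each coordinate, with block parameters $c$ and $v$, take independent standard Gaussians $Y,\zeta,\zeta'$. Put $p=(1-v)/(1+v)$ and
$$Q=cY+\sqrt{1-c^2}\,\zeta,\qquad U=cY+\sqrt{1-c^2}\,\big(p\zeta+\sqrt{1-p^2}\,\zeta'\big).$$
Collect the coordinates into vectors. Their mutual informations satisfy $I(Q;Y)=I(Y;U)=G$ and $I(Q;U\mid Y)=M$. The correlation of $Q$ and $U$ in one coordinate is $c'=c^2+p(1-c^2)$, and
$$1-c'^2=(1-c^2)(1-p^2)(1+c^2v).$$
Hence $I(Q;U)=G+M-T$ and $I(Y;U\mid Q)=T$.

Let $m=\lceil1/\varepsilon\rceil$ and $U_m=U$. Define $U_{l-1}=\tau_lU_l+\sqrt{1-\tau_l^2}\,Z_l$ with fresh standard Gaussian vectors $Z_l$. By continuity we can choose the scalars $\tau_l$, with $\tau_1=0$, so that $I(Q,Y;U_l)=l(G+M)/m$.

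Write $\iota(\cdot\,;\cdot)$ for information density, the logarithm of the joint density divided by the product of the marginal densities. The integral of $e^\iota$ against either marginal is one. For two standard Gaussians of correlation $x$, a direct calculation gives $\iota-I=\frac x2(\chi^2-\chi'^2)$, where $\chi$ and $\chi'$ are their normalized sum and difference. This also applies to $\iota(Q,Y;U_l)$, which in each coordinate depends on only one linear combination of $Q$ and $Y$.

Condition on $(Q,Y)=(q,y)$ for a matching pair. Each $\chi$ and $\chi'$ is a unit linear combination of $y_j$, $\zeta_j$ and the remaining Gaussians, with coefficients that are constant on blocks. Thus each of
$$\iota(q;U_l),\qquad\iota(y;U_l),\qquad\iota(q,y;U_l)\tag{1}$$
has conditional mean within $\varepsilon^2L$ of the corresponding mutual information, and conditional variance $O_\varepsilon(L)$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $\delta=2\varepsilon^2L$ of those informations. Call such a sequence $(U_l)$ *good*. The same calculation gives $\iota(q;y)\ge G-\varepsilon^2L$, so the first claim follows from Markov's inequality.

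For each level $l$, draw a list of $\Delta=\lceil e^{(G+M)/m+3\delta}\rceil$ independent standard Gaussian vectors. The root has label $0$. A node of depth $l-1$ with label $u$ has a child labeled $\tau_lu+\sqrt{1-\tau_l^2}\,z$ for each $z$ in the $l$th list. Given the parent, the children are therefore independent samples of $U_l$ conditioned on $U_{l-1}=u$.

The cover of a node consists of the queries with $\iota(q;u_l)\ge I(Q;U_l)-\delta$ for all labels $u_l$, $l\ge1$, on its path. A leaf belongs to $\Lambda(y)$ if $\iota(y;u_l)\ge I(Y;U_l)-\delta$ along its path.

Markov's inequality gives (c). It also bounds the expected number of depth-$l$ covers containing $q$ by
$$\Delta^le^{-I(Q;U_l)+\delta}=e^{I(Y;U_l\mid Q)}n^{O(\varepsilon)}.$$
By data processing, $I(Y;U_l\mid Q)\le T$, which proves (a). Part (b) is the same calculation for $y$ at depth $m$.

For (d), consider the density of $U_l$ given $(U_{l-1},q,y)$, divided by its density given $U_{l-1}$ alone. This ratio is $\exp(\iota(q,y;U_l)-\iota(q,y;U_{l-1}))$, which on good sequences is at most $K=e^{(G+M)/m+2\delta}$. Descend the tree by rejection sampling: examine the children in order, accept each with probability $\min(1,\text{ratio}/K)$, and move to the first one accepted. Wherever the ratio is at most $K$, the density of the chosen label is at least $1-(1-1/K)^\Delta=1-o(1)$ times the target density. So with probability $1-o(1)$ the descent follows a good sequence, and its leaf satisfies (d). ∎

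When $k=0$ we use a single node whose cover is all of space. Then $G=T=M=0$, and every query is matched.

### 2.2 The Forest

For $t\ge0$ define
$$\rho_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad s_j=\frac{\rho_j^2}{\sigma^2},\qquad \kappa_j=\frac{s_j}{1-\rho_j}.$$
Call $t$ *admissible* if it is zero or an integer power of $1+1/L$, and
$$\sum_j\big(-\rho_j-\ln(1-\rho_j)\big)\le4L.$$
Then $\sum_j\rho_j^2\le8L$ and $1-\rho_1\ge e^{-1}n^{-4}$. Since $\rho_j\ge t\lambda_j(1-\rho_1)$, we have $t\le n^5$. There are thus $O(L^2)$ admissible values $t\ge\varepsilon$.

The *head* consists of the $k\le8L/\varepsilon^2$ coordinates with $\rho_j\ge\varepsilon$, and the others form the *tail*. Divide the head into blocks according to $\lfloor\log_{1+\eta}(t\lambda_j)\rfloor$. In the $l$th block from the bottom, $t\lambda_j\ge\varepsilon(1+\eta)^{l-2}$. As $\sum_{\rm head}\ln(1+t\lambda_j)\le4L+k$, there are $O_\varepsilon(\sqrt L)$ blocks.

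For each block choose a multiple $\mu_b$ of $\eta^2$ in $[-1,1]$, and set
$$\beta_b=\sqrt{1-\eta}\,\mu_b,\qquad V_b=1-\beta_b^2\ge\eta .$$
Let $V_j=V_b$ in block $b$ and $V_j=1$ in the tail. Put $v_j=1-\rho_j+s_jV_j$. Within a block, each of $\rho_j$, $1-\rho_j$, $s_j$, $\kappa_j$ and $v_j$ varies by a factor $1+O(\eta)$. On these quantities, a subscript $b$ denotes the value at the block's first coordinate. Finally define $c_b>0$ by
$$1-c_b^2=(1/V_b+\kappa_b)^{-1}.$$
Each choice of $t$ and $(\mu_b)$ now gives a shape.

The *forest* contains the one-node tree, and a tree for each such shape with $G+M\le2L$ and $T\le L/(1+\theta)+C_1\varepsilon L$. Here $C_1=C_1(\sigma)$ is a sufficiently large constant. The forest has $e^{O_\varepsilon(\sqrt L)}$ trees and does not depend on the data.

### 2.3 Training and Search

An *entry* is a pair consisting of a leaf and a data point. It *serves* $q$ if the leaf's cover contains $q$ and the point is the nearest neighbor of $q$. Its *price* is $1/n+p/n^{1/(1+\theta)}$, where $p$ is the bound in Lemma 1(c).

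Let $\Pi=n^{(C_2+1)\varepsilon}$ for a sufficiently large constant $C_2=C_2(\sigma)$. Draw $\lceil n\Pi L^2\rceil$ training queries and answer them by brute force. Starting with no entries, repeatedly select an entry for which the fraction of newly served training queries is at least its price divided by $\Pi$. Stop when there is none. This takes polynomial time. The selected entries are stored in a dictionary indexed by leaf.

To answer a query, compute its first $O_\varepsilon(L)$ principal coordinates. Descend every tree, generating labels from the stored lists and entering the nodes whose covers contain the query. Return the closest point stored at the leaves reached.

**Lemma 2.** *The structure uses $O(dn)+n^{1+O(\varepsilon)}$ space, and its expected query time is $d\,n^{1/(1+\theta)+O(\varepsilon)}$. Suppose that some random set $\mathcal E$ of entries, independent of the training queries and of $q$, has expected total price at most $n^{C_2\varepsilon}$ and serves $q$ with probability $1-o(1)$. Then the search fails with probability $o(1)$.*

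*Proof.* The newly served fractions sum to at most one, so the selected entries have total price at most $\Pi$. Hence there are at most $n\Pi$ of them, and a random query examines at most $\Pi n^{1/(1+\theta)}$ in expectation. Lemma 1(a) bounds the cost of the descent.

When selection stops, the unserved fraction of training queries is at most the fraction missed by $\mathcal E$, plus $\mathrm{price}(\mathcal E)/\Pi$. This has expectation $o(1)$. Given the data and the forest, there are $e^{O(n\Pi L)}$ possible selections. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each has failure probability within $o(1)$ of its unserved training fraction. ∎

## 3 Theoretical Analysis

Our *distribution assumptions* are as follows. The query is Gaussian with positive definite covariance $\Sigma$. The data points are independent of each other and of the query, and are Gaussian with arbitrary means and covariance $\sigma^2\Sigma$. In the coordinates of Section 2,
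$$q\sim\gamma,\qquad x_i=a_i+\sigma g_i,\qquad g_i\sim\gamma .$$
Gaussian noise of any larger covariance is also covered, since the excess can be absorbed into the centers $a_i$. We work in the real RAM model. Probabilities and expectations refer to the noise, the construction and the query.

**Theorem 1.** *For all $\sigma,\varepsilon,p_f>0$ there is an $n_0$ such that the following holds under the distribution assumptions, for all $n\ge n_0$, all $d$, all $\Sigma$ and all centers. Given the data, $\sigma$, the mean and principal components of the query distribution, and $n^{1+\varepsilon}$ training queries, a randomized polynomial-time algorithm builds a structure of size $O(dn+n^{1+\varepsilon})$. The structure has expected query time $O(d\,n^{2/(2+\sigma^2)+\varepsilon})$ and returns the exact nearest neighbor with probability at least $1-p_f$.*

It remains to construct the set $\mathcal E$ of Lemma 2. This set appears only in the analysis, so it may depend on the centers. We use three standard facts [7, 12].

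**(F1)** For positive locally Lipschitz $f$, the measure $\gamma$ satisfies the logarithmic Sobolev inequality
$$E[f\ln f]-Ef\,\ln Ef\le\tfrac12E\big[|\nabla f|^2/f\big].$$
Under any measure satisfying this inequality, a 1-Lipschitz function has variance at most one, and deviates from its mean by $x$ with probability at most $2e^{-x^2/2}$.

**(F2)** Suppose a quadratic polynomial in standard Gaussians has variance at most $A$, and its quadratic part has operator norm at most $B$. Then it deviates from its mean by $x$ with probability at most $2e^{-\Omega(\min(x^2/A,\,x/B))}$.

**(F3)** If a distribution has density at most $e^x$ relative to a Gaussian of covariance at most the identity, their means are within $\sqrt{2x}$ of each other.

### 3.1 A Fixed Search Radius

For $r>0$, let $P_i(q)$ be the probability that $x_i$ lies in the *query ball* $\{x:\|x-q\|_\lambda\le r\}$. Let $F=\sum_iP_i$.

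**Lemma 3.** *We have $\nabla\ln P_i(q)=-\sigma^{-1}E[g_i\mid x_i\text{ is in the ball}]$. This gradient is $\sigma^{-2}$-Lipschitz, and $|\nabla\ln P_i|^2\le2\sigma^{-2}\ln(1/P_i)$.*

*For any subset of the indices, let $\omega_i=P_ie^{-D_i}$, where $D_i\ge0$ is $\sqrt L$-Lipschitz, and let $W=n^{-2}+\sum\omega_i$. Almost everywhere, the indices with $P_i\ge n^{-4}$ have $|\nabla\ln\omega_i|=O(\sqrt L)$, and the others contribute $o(1)$ to $\sum(\omega_i/W)|\nabla\ln\omega_i|^2$. In particular, $\ln W$ is $O(\sqrt L)$-Lipschitz.*

*Proof.* Differentiating the Gaussian integral gives the gradient, and gives the Hessian $\sigma^{-2}(\mathrm{Cov}[g_i\mid\text{ball}]-\mathrm{Id})$. The Hessian is at most zero because $P_i$ is a convolution of log-concave functions and so is log-concave [17]. The length bound is (F3). If $P_i<n^{-4}$, then $\omega_i/W\le n^2P_i$, so these indices contribute at most $n\cdot n^2\cdot n^{-4}\cdot O(L)$. ∎

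Put $w=L^{0.6}$. By continuity we can fix $r$ so that $E\ln(n^{-2}+F(q))=w$. Lemma 3 and (F1) show that, with probability $1-o(1)$,
$$e^{w/2}\le F(q)\le e^{2w}\qquad\text{and}\qquad|\lambda\circ q|\le L^{0.1}.\tag{2}$$
For such a query the ball is empty with probability at most $e^{-F(q)}=o(1)$. Thus one radius works for nearly all queries, wherever the centers lie.

The next lemma limits the number of centers that matter. If the functions $\ln P_i$ have nearly the same gradient, then the query carries little information about which center supplies its neighbor.

**Lemma 4.** *Let $\phi:\mathbb R^d\to\mathbb R^d$ be $\sigma^{-2}$-Lipschitz. Let $0\le h=O(L)$ and $0\le R=O(\sqrt L)$, and define*
$$A_i=\{q:\ F(q)\le e^{2w},\ \ P_i(q)\ge e^{-h},\ \ |\nabla\ln P_i(q)-\phi(q)|\le R\}.$$
*There is a set $\mathcal I$ of at most $\exp(h+R^2/2+2\varepsilon L)$ indices such that*
$$\sum_{i\notin\mathcal I}\int_{A_i}P_i\,d\gamma\le e^{-w}.$$

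*Proof.* Let $A_i^+$ be the set of points within distance $\ell=L^{0.45}$ of $A_i$. By Lemma 3, on $A_i^+$ we have $P_i\ge e^{-h-o(L)}$ and $F\le e^{o(L)}$. No point therefore lies in more than $e^{h+o(L)}$ of these sets, and
$$\mathcal I=\{i:\gamma(A_i^+)>e^{-R^2/2-\varepsilon L}\}$$
has the stated size.

Suppose that the sum in the lemma exceeds $e^{-w}$. For $i\notin\mathcal I$ with $A_i$ nonempty, put
$$\omega_i(q)=P_i(q)\,e^{-\ell\,\mathrm{dist}(q,A_i)}.$$
Add $\omega_0=n^{-2}$ with $A_0^+=\emptyset$, and let $W=\sum\omega_i$ and $\pi_i=\omega_i/W$.

The function $\sum_{i\notin\mathcal I}P_i\mathbf 1_{A_i}$ is at most $\min(W,e^{2w})$. Hence $W\ge e^{-w}/2$ on a set of measure at least $e^{-3w}/2$. By Lemma 3 and (F1), $E\ln W\ge-O(\sqrt{Lw})$. So there is a set $\Omega$ of measure $1-o(1)$ on which $W\ge e^{-O(L^{0.8})}$ and $F\le e^{2w}$. For $q\in\Omega$,
$$\sum_{i:\,q\notin A_i^+}\pi_i(q)\le\frac{n^{-2}+e^{2w-\ell^2}}{W}=o(1).\tag{3}$$

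Now $\sum_i|\nabla\pi_i|^2/\pi_i$ is the variance of the vector $\nabla\ln\omega_i$ when $i$ is drawn from $\pi(q)$. It is $O(L)$ by Lemma 3, and it is at most
$$\sum_i\pi_i\,|\nabla\ln\omega_i-\phi|^2.$$
Let $q\in\Omega$. Each index with $q\in A_i^+$ has $|\nabla\ln\omega_i-\phi|\le R+O(\ell)$. Such an index exists, so $|\phi(q)|=O(\sqrt L)$. By (3) and Lemma 3, the remaining indices contribute $o(L)$.

Draw $q$ from $\gamma$ and then $i$ from $\pi(q)$. Applying (F1) to each $\pi_i$ and summing gives
$$I(i;q)\le R^2/2+o(L).$$
On the other hand, the event $q\in A_i^+$ has probability $1-o(1)$ under the joint distribution, and at most $e^{-R^2/2-\varepsilon L}$ under the product of the marginals. By data processing,
$$I(i;q)\ge(1-o(1))(R^2/2+\varepsilon L)-\ln2,$$
a contradiction. ∎

### 3.2 Points in the Query Ball

Fix $q$ and $i$, and abbreviate $a=a_i$ and $g=g_i$. Reweighting the distribution of $g$ by $\exp(-t\|a+\sigma g-q\|_\lambda^2/2\sigma^2)$ gives a Gaussian $\nu_t$, under which
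$$g_j=\sqrt{s_j}\,(q_j-a_j)+\sqrt{1-\rho_j}\,\xi_j,\qquad\xi\sim\gamma.\tag{4}$$
Its relative entropy with respect to $\gamma$ is
$$K_t=\tfrac12\sum_j\big[s_j(q_j-a_j)^2-\rho_j-\ln(1-\rho_j)\big].\tag{5}$$
Let $\mathcal T_i$ consist of zero, the admissible $t\ge\varepsilon$, and the admissible $t<\varepsilon$ with $1\le t|\lambda\circ a_i|\le L$. It has $O(L^2)$ elements.

**Lemma 5.** *Suppose that $q$ satisfies (2) and $P_i(q)\ge n^{-2}$. For some $t\in\mathcal T_i$ we have $K_t=\ln(1/P_i(q))+O(\sqrt L)$, and the distribution of $g$ conditioned on the query ball has density at most $e^{8\sqrt L}$ relative to $\nu_t$.*

*Proof.* Write $P_i(q)=e^{-x}$. If $x\le6\sqrt L$, take $t=0$. Otherwise let $\psi=\ln(d\nu_t/d\gamma)$. Direct calculation gives
$$\mathrm{Var}_{\nu_t}\psi=t\,\frac{dK_t}{dt}=\sum_j\big[s_j(1-\rho_j)(q_j-a_j)^2+\rho_j^2/2\big]\le2K_t .$$
Thus $K_t$, which increases from $0$ to $\infty$, grows by a factor at most $(1+1/L)^2$ between consecutive powers of $1+1/L$. Choose such a power with $x-5\sqrt L\le K_t\le x-4\sqrt L$. It is admissible. If $t<\varepsilon$, then $t\lambda_j/2\le\rho_j\le t\lambda_j$, and (2), (5) and $\sqrt L\le K_t\le2L$ give $t\in\mathcal T_i$.

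By Chebyshev's inequality, $|\psi-K_t|\le3\sqrt L$ with $\nu_t$-probability at least $1/2$. The set $\{\psi\ge K_t-3\sqrt L\}$ therefore has $\gamma$-measure at least $\frac12e^{-K_t-3\sqrt L}>e^{-x}$. In terms of $x_i$, this set is a ball centered at $q$, so it contains the query ball. Hence $\psi\ge x-8\sqrt L$ on the query ball, which is the density bound. ∎

Call $q$ *regular* if it satisfies (2) and, for all $i$, all $t\in\mathcal T_i$ and all blocks $b$,
$$\big||q_b|^2-d_b\big|\le L^{0.1}\sqrt{d_b},\qquad\Big|\sum_{\rm tail}s_j(q_j^2-1)\Big|\le w,\qquad\Big|\sum_{\rm tail}\frac{s_j}{v_j}(q_j^2-1)\Big|\le w,\tag{6}$$
$$\Big|\sum_{\rm tail}s_ja_{ij}q_j\Big|\le2\sqrt L\,\Big(\sum_{\rm tail}s_j^2a_{ij}^2\Big)^{1/2}.\tag{7}$$
For $t<\varepsilon$ there is no head, and (6) follows from (2). There are $L^{O(1)}$ other conditions in (6), and by (F2) each fails with probability $e^{-\Omega(L^{0.1})}$. Each of the $O(nL^2)$ conditions (7) fails with probability at most $2n^{-2}$. So $q$ is regular with probability $1-o(1)$.

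Let $q$ be regular with $P_i(q)\ge n^{-2}$, and take the smallest $t$ given by Lemma 5. In each block let $\hat a_b$ be a unit vector parallel to $a_b$, chosen independently of $q$. Put $f_b=\langle q_b,\hat a_b\rangle$, and let $\mu_b$ be the permitted value nearest to $f_b/\sqrt{d_b}$. Then
$$|f_b-\mu_b\sqrt{d_b}|\le\eta^2\sqrt{d_b}+L^{0.1}.\tag{8}$$
We call errors in the blocks *negligible* if their absolute values sum to $o(L)$. Errors of size $O_\varepsilon(L^{0.1}\sqrt{d_b}+L^{0.2})$ are negligible by the Cauchy–Schwarz inequality.

The *type* of the pair $(q,i)$ records $t$, the vector $(\mu_b)$ and the integer $h=\lceil\ln(1/P_i(q))\rceil$. If $t<\varepsilon$, it records the rank of $t$ in $\mathcal T_i$ in place of $t$. There are $e^{O_\varepsilon(\sqrt L)}$ types, and we consider only those that occur. A type determines a shape and the quantities
$$H=\tfrac12\sum_j\ln\frac{v_j}{1-\rho_j},\qquad\Gamma=\tfrac12\sum_js_jV_j^2,\qquad\phi(q)=-\sigma^{-2}\rho\circ V\circ q.$$
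When $t<\varepsilon$ these depend on $i$, but they have size $O(L^{0.1})$ at regular queries, and we replace all three by zero.

**Lemma 6.** *For every pair $(q,i)$ that has a type,*
$$\tfrac\theta2\,|\nabla\ln P_i(q)-\phi(q)|^2+(1+\theta)\Gamma\lesssim h,\tag{9}$$
$$H+M\lesssim h,\qquad\qquad H-G+T\lesssim\Gamma.\tag{10}$$

*Proof.* Put $\alpha_j=1-V_j$. We first show that
$$\sum_js_jV_j\lesssim\sum_js_j(q_j-a_j)^2,\qquad\tfrac12\sum_js_j(a_j-\alpha_jq_j)^2+\sum_js_jV_j^2\lesssim\sum_js_j(q_j-a_j)^2.\tag{11}$$

In a block write $a_b=(f_b+x)\hat a_b$. Ignore negligible errors and errors $O(\eta d_b)$. Then $|q_b|^2=d_b$ and $f_b^2=\alpha_bd_b$, so
$$|q_b-a_b|^2=x^2+V_bd_b,$$
$$\tfrac12|a_b-\alpha_bq_b|^2\le x^2+|f_b\hat a_b-\alpha_bq_b|^2=x^2+\alpha_bV_bd_b.$$
Since $V_b=\alpha_bV_b+V_b^2$, both inequalities hold in the block. Multiply by $s_b$ and sum. The sums are $O(L)$ by (5), so replacing $s_b$ by $s_j$ costs $O(\eta L)$.

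In the tail, $V_j=1$ and $s_j\le\varepsilon^2/\sigma^2$. By (7),
$$2\Big|\sum_{\rm tail}s_ja_jq_j\Big|\le\tfrac12\sum_{\rm tail}s_ja_j^2+8\varepsilon^2L/\sigma^2 .$$
Expanding $(q_j-a_j)^2$ and using (6) completes the proof of (11).

Lemmas 3 and 5 and (F3) give $\nabla\ln P_i(q)=\sigma^{-2}\rho\circ(a-q)$, up to a vector of length $O(L^{1/4})$. Therefore
$$\tfrac\theta2|\nabla\ln P_i(q)-\phi(q)|^2\lesssim\tfrac14\sum_js_j(a_j-\alpha_jq_j)^2 .$$
Also $-\rho_j-\ln(1-\rho_j)\ge\rho_j^2/2\ge\theta s_jV_j^2$. Substituting this and the second inequality of (11) into (5) proves (9).

The first inequality of (11) gives
$$\tfrac12\sum_j(v_j-1-\ln v_j)\lesssim K_t-H.$$
Since $v-1-\ln v\ge\ln\frac{(1+v)^2}{4v}\ge0$, we obtain $H+M\lesssim h$.

Finally, in a block we have $v/(1-\rho)=1+\kappa V$ and $c^2v=(1-V)(1-\rho)+sV$. Up to $O(\eta)$, a head coordinate contributes
$$\tfrac12\ln\big(V(1+c^2v)\big)\le\tfrac12\ln\big(V(2-V)+sV^2\big)\le\tfrac12sV^2$$
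to $H-G+T$. A tail coordinate contributes $\frac12\ln(1+\kappa_j)\le s_j/(2(1-\varepsilon))$. As $\sum_j s_j=O(L)$, the second part of (10) follows. ∎

### 3.3 Number of Candidate Points

For each type put
$$J=\big(h-(1+\theta)\Gamma\big)/\theta .$$

**Lemma 7.** *Each type has a random list of data points, each carrying a signature $y\in\mathbb R^k$. The lists and signatures are independent of the query, and the expected length of a list is at most a number $N$ with*
$$\ln N=H+\min(L-h,\ J)+O(\varepsilon L).\tag{12}$$
*With probability $1-o(1)$, the nearest neighbor of $q$ appears in some list with a signature that matches $q$.*

*Proof.* We define the lists, show that the nearest neighbor is listed, and then construct the signatures.

*The lists.* By (9), Lemma 4 applies to each type with $R^2/2=J+O(\varepsilon L)$, in such a way that every pair $(q,i)$ of this type has $q\in A_i$. We obtain a set $\mathcal I$ that is independent of the noise and satisfies $\ln|\mathcal I|\lesssim\min(L,h+J)$.

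For $i\in\mathcal I$, let $p_b=\beta_b\sqrt{d_b}\,\hat a_b$ in the blocks, and let $p=0$ in the tail. Define
$$\Psi(g)=\tfrac12\sum_j\Big[g_j^2-\frac{\big(g_j-\sqrt{s_j}\,(p_j-a_j)\big)^2}{v_j}-\ln v_j\Big].$$
This function depends only on $i$ and the type. (Discard $i$ if the type records a rank that corresponds to no $t<\varepsilon$ in $\mathcal T_i$.) List $x_i$ if $\Psi(g_i)\ge h-H-\varepsilon L$. Since $e^\Psi$ is a probability density relative to $\gamma$, this happens with probability at most $e^{H-h+\varepsilon L}$. This proves (12).

*The nearest neighbor is listed.* Let $(q,i)$ have the given type. By (4),
$$E_{\nu_t}\Psi=K_t-H-\tfrac12\sum_j\frac{s_j}{v_j}\big((q_j-p_j)^2-V_j\big)+O(1).$$
The tail part of the last sum is $o(L)$ by (6). In a block, (6), (8) and $\beta_b\mu_b\ge\beta_b^2$ give $|q_b-p_b|^2\le(V_b+O(\eta^2))d_b$, up to a negligible error. As $s_b/v_b\le1/V_b\le1/\eta$, the head part is at most $O(\eta k)+o(L)$. Thus
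$$E_{\nu_t}\Psi\ge h-H-\varepsilon L/2 .$$

As a polynomial in $\xi$, the function $\Psi$ has quadratic coefficients $O(\rho_j)$ and variance $O_\varepsilon(L)$. Apply (F2) with deviation $L^{0.9}$. Except with $\nu_t$-probability $e^{-L^{0.7}}$, the test on $\Psi$ is passed and
$$\sum_b\Big(\big||\xi_b|^2-d_b\big|+|\langle\xi_b,q_b\rangle|+\sqrt{d_b}\,|\langle\xi_b,\hat a_b\rangle|\Big)\le L^{0.9}.\tag{13}$$
For (13), we apply (F2) to each of the $e^{O_\varepsilon(\sqrt L)}$ choices of signs.

For a regular query, call a point in the ball *lost* if $P_i(q)<n^{-2}$, if $i$ is outside the set $\mathcal I$ of its type, or if it fails the test or (13). Here $\xi$ is defined from $g_i$ by (4). By Lemmas 4 and 5, the expected number of lost points is at most
$$n^{-1}+e^{O_\varepsilon(\sqrt L)}e^{-w}+e^{2w}e^{8\sqrt L}e^{-L^{0.7}}=o(1).$$
So with probability $1-o(1)$ the nearest neighbor lies in the ball, is listed under its type, and satisfies (13).

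*The signatures.* Draw one further independent vector $z\sim\gamma$. For a listed point, define in the head
$$a_b^\circ=\sqrt{(1-\eta)d_b}\,\hat a_b+\sqrt\eta\,z_b,\qquad X_j=\frac{x_{ij}-(1-\rho_j)a_{ij}}{\rho_j},\qquad y_b=\frac{\beta_ba_b^\circ/V_b+\kappa_bX_b}{c_b\,(1/V_b+\kappa_b)} .$$
None of these depends on $q$. By (4), $X_b=q_b+\xi'_b/\sqrt{\kappa_b}$, where $\xi_j'=(1+O(\eta))\xi_j$. Write $q_b=\beta_ba_b^\circ+\sqrt{V_b}\,q_b^\circ$.

Consider the nearest neighbor. The quantities $|z_b|^2-d_b$, and the inner products of $z_b$ with $q_b$, $\xi_b$ and $\sqrt{d_b}\hat a_b$, have total expected absolute value $O_\varepsilon(L^{3/4})$. They are therefore negligible with probability $1-o(1)$. By (6), (8), (13) and $V_b\ge\eta$, the Gram matrix of $(a_b^\circ,q_b^\circ,\xi_b')$ is then $d_b$ times the identity, up to $O(\eta d_b)$ and negligible errors.

The vectors $y_b$ and $\zeta_b=(q_b-c_by_b)/\sqrt{1-c_b^2}$ are linear combinations of this triple with orthonormal coefficient vectors. Indeed, if the triple consisted of independent standard Gaussians, then $c_by_b$ would be the conditional mean of $q_b$ given $(a_b^\circ,X_b)$, with conditional variance $1-c_b^2$. The sum in the definition of matching is therefore $O(\eta k)+o(L)\le\varepsilon^2L$. ∎

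*Proof of Theorem 1.* Discard every type with $k>0$ and $\ln N<G-\varepsilon L$. By the first claim of Lemma 1, the probability that a signature of any discarded type matches $q$ is at most $e^{O_\varepsilon(\sqrt L)}n^{-\varepsilon+\varepsilon^2}=o(1)$.

For the other types, (10) and (12) give $\ln N+M\lesssim L$. Bounding a minimum by a weighted average, they also give
$$\ln N-G+T\ \lesssim\ \min(L-h,J)+\Gamma\ \le\ \frac{L-h+\theta J}{1+\theta}+\Gamma\ =\ \frac L{1+\theta}.\tag{14}$$
If $k>0$, then $G\lesssim\ln N$, so $G+M\le2L$ and $T\lesssim L/(1+\theta)$. Thus the forest contains a tree for every remaining type.

Let $\mathcal E$ pair each listed point with all the leaves of $\Lambda(y)$ in that tree, where $y$ is its signature. By Lemmas 7 and 1(d), $\mathcal E$ serves $q$ with probability $1-o(1)$. By Lemma 1(b) and (c), the expected price contributed by one type is at most
$$n^{O(\varepsilon)}\Big(\frac{Ne^M}{n}+\frac{Ne^{T-G}}{n^{1/(1+\theta)}}\Big)=n^{O(\varepsilon)}.$$
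There are $n^{o(1)}$ types, so Lemma 2 applies. ∎

### 3.4 Slowly Decaying Eigenvalues

When the variance is spread over many directions, the trees are unnecessary and the queries need not be Gaussian. Define the *effective rank* of $\Sigma$ as $\sum_j\lambda_j^2/\lambda_1^2$. It equals $d$ when $\Sigma$ is the identity.

**Theorem 2.** *For all $\sigma,\varepsilon,p_f>0$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Sigma$ have effective rank at least $C\ln n$, and let the data be as in Theorem 1. Suppose the query $q$ is independent of the data and has a density, and that the distribution of $\Sigma^{-1/2}(q-Eq)$ satisfies the inequality in (F1). Then, with probability at least $1-p_f$, the nearest neighbor of $q$ is among the nearest neighbors of $\lceil n^{2/(2+\sigma^2)+\varepsilon}\rceil$ independent training queries.*

*Proof.* First let $q$ be Gaussian, and take $C>8/\varepsilon^2$. We have $\rho_j\ge\rho_1\lambda_j/\lambda_1$, so every admissible $t$ has $\rho_1<\varepsilon$. All heads are empty. By Lemma 7 and (14), the union of the lists has expected size at most $n^{1/(1+\theta)+O(\varepsilon)}$ and contains the nearest neighbor with probability $1-o(1)$.

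For a general query distribution, Section 3.1 and Lemma 5 are unchanged, since they use only (F1) about $q$. In the rest of the argument, set
$$V_j=Eq_j^2\le1,\qquad v_j=1-\rho_j+s_jV_j,\qquad \Gamma=\tfrac12\sum_js_jV_j,\qquad\phi(q)=-\sigma^{-2}\rho\circ q,$$
and replace $q_j^2-1$ by $q_j^2-V_j$ in (6). The functions $\sum s_jq_j^2$ and $\sum s_jq_j^2/v_j$ are squares of $O(1)$-Lipschitz functions and have mean $O(L)$. So (6), and likewise (7), still hold with probability $1-o(1)$ by (F1). The tail estimate in Lemma 6 becomes
$$\tfrac12\sum_js_ja_j^2+\sum_js_jV_j\lesssim\sum_js_j(q_j-a_j)^2.$$
Together with $\rho_j^2/2\ge\theta s_jV_j$, this gives (9). Also $H\le\Gamma/(1-\varepsilon)$. The proofs of Lemma 7 and (14) now apply as written, with no blocks, and give the same conclusion about the lists.

Finally, condition on the data and draw $m$ training queries. A point whose Voronoi cell has probability $x$ answers $q$, but no training query, with probability $x(1-x)^m\le1/m$. Summed over the listed points, this is $o(1)$ in expectation once $m$ exceeds the bound on their expected number by a factor $n^\varepsilon$. ∎

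## 4 Comparison with Other Search Algorithms

A *probe* returns the inner product of $q$ with a chosen vector, or its distance from a chosen point. Probes may be adaptive and randomized. Storage, preprocessing and all other computation are free. This model includes kd-trees, overlapped split trees, ball trees, hashing by projections, graph searches guided by distances, and the structures above. Its lower bound uses the relative entropy argument for adaptive sensing from [3].

**Theorem 3.** *Fix $\sigma,\varepsilon>0$. Let the query be standard Gaussian, let all centers be at the origin, and let $d$ be sufficiently large in terms of $n$. An algorithm making at most $m=n^{2/(2+\sigma^2)-\varepsilon}$ probes finds the nearest neighbor with probability $o(1)$.*

*Proof.* The nearest neighbor maximizes $b_i+\langle x_i,q\rangle/(\sigma\sqrt d)$, where
$$b_i=\frac{\sigma^2d-|x_i|^2}{2\sigma\sqrt d}.$$
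Apply Gram–Schmidt to the data to obtain orthonormal vectors $e_i$, and put $Z_i=\langle e_i,q\rangle$. Fix $n$ and let $d\to\infty$. Then $|e_i-x_i/(\sigma\sqrt d)|\to0$ in probability, and the $b_i$ converge in distribution to independent $N(0,\theta)$ variables. With probability tending to one, the nearest neighbor therefore maximizes $b_i+Z_i$. Our bounds depend on the data only through the $b_i$, so we use their limiting distribution.

Reveal $|q|$ for free. We may then assume that all probes are inner products with orthonormal vectors. Extend the probes by at most $n$ further orthonormal vectors so that they span all the $e_i$. Given $|q|$, the answers are distributed as at most $m+n$ coordinates of a uniform point on a sphere. As $d\to\infty$, these converge in total variation to independent standard Gaussians [9]. So we may replace the revealed norm by an independent copy, and consider algorithms that use only inner products.

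Let $\tau=\sqrt{2(1+\theta)(L-\ln L)}$. With probability $1-o(1)$, we have $\max_i(b_i+Z_i)\ge\tau$ and all $h_i=\tau-b_i$ are positive. Put $w_i=e^{-h_i^2/2}$. A Gaussian integral gives $Ew_i\le L/n$. After reweighting by $w_i$, the variable $h_i$ is Gaussian with mean $\tau/(1+\theta)$ and variance below one.

Call $i$ *central* if $|h_i-\tau/(1+\theta)|\le L^{1/4}$. The other indices have expected total weight at most $2Le^{-\sqrt L/2}=o(1)$. A central index has $h_i^2=O(L)$ and $w_i\le\bar w=n^{-1/(1+\theta)+o(1)}$.

Condition on the data. Let $\Pr_i$ refer to the query distribution shifted by $h_ie_i$. On the event $Z_i\ge h_i$, the unshifted density is at most $w_i$ times the shifted one. By Pinsker's inequality,
$$\Pr[\text{output }i,\ Z_i\ge h_i]\le w_i\Pr\nolimits_i[\text{output }i]\le w_i\Big(\Pr[\text{output }i]+\sqrt{D_i/2}\Big),$$
where $D_i$ is the relative entropy of the unshifted transcript with respect to the shifted one. If $u_1,u_2,\dots$ are the probes, the chain rule gives
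$$D_i=\tfrac12h_i^2\,E\sum_l\langle u_l,e_i\rangle^2 .$$
The $e_i$ are orthonormal, so the $D_i$ of the central indices sum to $O(Lm)$. By the Cauchy–Schwarz inequality, these indices contribute at most
$$\bar w+O\Big(\big(\bar w\,Lm\textstyle\sum_iw_i\big)^{1/2}\Big)$$
to the success probability. This has expectation $o(1)$. The noncentral indices contribute at most their total weight. ∎

By Markov's inequality, the same exponent bounds the expected number of probes of any algorithm with constant success probability. In the probe model, the worst case over all dimensions, covariances and centers is therefore $n^{2/(2+\sigma^2)+o(1)}$, and the forest attains it in near-linear space. It remains open whether the space in Theorem 1 can be reduced to $O(dn)$, and whether that theorem extends to the query distributions of Theorem 2.

## References

1. A. Abdullah, A. Andoni, R. Kannan, and R. Krauthgamer. Spectral approaches to nearest neighbor search. In *Proc. 55th IEEE Sympos. Found. Comput. Sci.*, 2014.
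2. A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 2017.
3. E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59, 2013.
4. M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
5. A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In *Proc. 27th ACM-SIAM Sympos. Discrete Algorithms*, 2016.
6. K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft. When is "nearest neighbor" meaningful? In *Proc. 7th Internat. Conf. Database Theory*, 1999.
7. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
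8. S. Dasgupta and K. Sinha. Randomized partition trees for nearest neighbor search. *Algorithmica*, 72, 2015.
9. P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23, 1987.
10. H. Dong, L. Zeng, Z. Zhao, F. Silvestri, and N. Pham. On finding hubs in high dimensions with sampling. In *Proc. AAAI Conf. Artificial Intelligence*, 2025.
11. M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inform. Theory*, 56, 2010.
12. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.
13. S. Khanna, A. Padaki, and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.
14. S. Maneewongvatana and D. M. Mount. The analysis of a probabilistic approach to nearest neighbor searching. In *Proc. WADS*, pages 276–286, 2001.
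15. S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.*, 106, 1993.
16. C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 15, 1983.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
18. M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.*, 11:2487–2531, 2010.
19. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.
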